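# A short proof of the superlinear convergence of the affine scaling algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tsuchiya and Monteiro gave a stepsize rule under which the long-step affine scaling algorithm converges two-step superlinearly, with order at least $1+p$ for any prescribed $p\in(0,\frac13)$. The result holds for solvable linear programs with a full row rank constraint matrix, a nonconstant objective and a strictly feasible starting point, degenerate or not. We give a short, self-contained proof of their theorem, including global convergence and the rate at which the dual estimates approach the analytic center of the dual optimal face. One estimate, derived from the least-squares property of the dual estimate, covers both predictor and corrector steps. The proof needs no auxiliary homogeneous problem, no Newton method and no earlier convergence theorem.

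*Keywords:* Linear programming; Affine scaling algorithm; Superlinear convergence; Dual estimates; Analytic center

## 1. Introduction

The affine scaling (AS) algorithm of Dikin [1] is easy to state, but its analysis on degenerate linear programming (LP) problems is delicate. In the long-step version, iteration $k$ moves a fraction $\lambda_k$ of the way to the boundary of the feasible region. Convergence without nondegeneracy assumptions was proved by Dikin [3] for the fixed fraction $\frac12$, and by Tsuchiya and Muramatsu [12] for fixed fractions up to $\frac23$. Simplified proofs are due to Monteiro, Tsuchiya and Wang [4] and to Saigal [7].

Tsuchiya and Monteiro [11] showed that mixing half steps with steps close to the boundary gives two-step superlinear convergence. Their proof approximates the problem near a face by a homogeneous problem and identifies the projected AS step for that problem with a Newton step towards an analytic center. It then bounds the approximation errors, and it imports the global theory of [4,12]. Saigal [6] obtained higher orders with other stepsize rules. As we recall that report, which we could not consult, it also proceeds through Newton's method. We do not improve on its rates.

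This paper gives a direct proof of the main theorem of [11] (Theorem 5.10 there, Theorem 4.4 below), for the same algorithm and under the same Assumptions 1–4. The centrality measure of the algorithm is the distance from a fixed vector to the line spanned by the scaled dual slack. Up to a small error, the dual estimate minimizes this distance among all slack vectors. We can therefore bound the new measure by inserting the *old* slack, which leaves only a quadratic polynomial in one variable to examine. Reusing the old slack is the device of Roos and Vial [5] in their analysis of the primal barrier method. We have not seen it applied to this theorem.

The other ingredients have the following origins, although all are proved here.

- Lemma 2.1 is Dikin's boundedness result [2,13]; we prove it by a sign argument in the spirit of Stewart [8].
- Proposition 2.2 goes back to Tseng and Luo [9]. It and the bounds in Lemma 3.1(a),(b) are standard [4,7,12].
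- Lemma 3.3 uses Tsuchiya's local Karmarkar potential [10], as do [3,12]. We need only one well-centered subsequence, so a limit argument replaces the summation of error terms.
- The count of exponents in Lemma 4.3 is that of [11].

Section 2 describes the AS algorithm and shows that its iterates converge. Section 3 contains the one-step estimate and two further lemmas. Section 4 states the stepsize rule and proves the theorem, and Section 5 offers some remarks.

We write $e$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm, $\max(w)$ for the largest component of $w$, $w_J$ for a subvector and $\mathbb Rw$ for the line spanned by $w$. For a point $x$ we put $X=\operatorname{diag}(x)$. The relation $a_k=\mathcal O(b_k)$ means that $\|a_k\|\le Cb_k$ for all large $k$ under consideration, with $C$ independent of $k$. For positive sequences, $a_k\asymp b_k$ means that each is $\mathcal O$ of the other. We often drop the index $k$, and a superscript $+$ then refers to iteration $k+1$.

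## 2. The affine scaling algorithm

In this section we fix the setting and recall two basic facts. The problem and its dual are

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},\tag{1}$$

where $A\in\mathbb R^{m\times n}$. The following hypotheses are in force throughout.

**Assumption 1.** The rows of $A$ are linearly independent.

**Assumption 2.** The primal objective takes more than one value on the feasible set.

**Assumption 3.** A primal feasible point $x^0>0$ is given.

**Assumption 4.** The primal minimum is attained.

Let $\mathcal S=c+\operatorname{Range}(A^T)$ be the affine space of slack vectors, with no sign restriction. Then

$$s^Tz=c^Tz\qquad\text{whenever } s\in\mathcal S \text{ and } Az=0.\tag{2}$$

For a feasible $x>0$, the *dual estimate* and the *AS direction* are

$$y(x)=(AX^2A^T)^{-1}AX^2c,\qquad s(x)=c-A^Ty(x),\qquad d(x)=X^2s(x).$$

The equation $Ad(x)=0$ is the normal equation of a least-squares problem, namely

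$$s(x)\ \text{ minimizes }\ \|Xs\|\ \text{ over } s\in\mathcal S.\tag{3}$$

By (2) and Assumption 2, $c^Td(x)=\|Xs(x)\|^2>0$. Hence $\max(Xs(x))>0$, for otherwise $-d(x)$ would be a feasible direction of unbounded descent.

**Algorithm 1.** Starting from $x^0$, for $k=0,1,\dots$ choose $\lambda_k\in(0,1)$ and set

$$(y^k,s^k)=(y(x^k),s(x^k)),\qquad x^{k+1}=x^k-\lambda_k\frac{d(x^k)}{\max(X^ks^k)}.$$

All iterates are feasible and positive, and $c^Tx^k$ decreases strictly.

**Lemma 2.1.** *Let $L\subseteq\mathbb R^n$ be a nonempty affine space. The points that minimize $\|Dz\|$ over $z\in L$ for some positive diagonal matrix $D$ form a bounded set.*

**Proof.** Otherwise there are such minimizers $z^j$ with $\|z^j\|\to\infty$ and $z^j/\|z^j\|\to w$. The vector $w$ is nonzero and parallel to $L$, so $z^j-w\in L$. For large $j$ we have $|z^j_i-w_i|<|z^j_i|$ wherever $w_i\ne0$, and the other components are unchanged. Thus $\|D(z^j-w)\|<\|Dz^j\|$ for every $D$, a contradiction. □

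**Proposition 2.2.** *In Algorithm 1, $\{s^k\}$ is bounded and $\{x^k\}$ converges to a feasible point $x^*$. The numbers $g_k=c^T(x^k-x^*)$ decrease strictly to $0$, and for some constant $M$ and all $k$,*

$$\|d(x^k)\|\le M\|X^ks^k\|^2,\qquad \|x^k-x^*\|\le Mg_k.\tag{4}$$

**Proof.** Boundedness of $\{s^k\}$ follows from (3) and Lemma 2.1.

Let $L=\{z:Az=0,\ c^Tz=1\}$. By (2), every $z\in L$ satisfies $1=s^Tz\le\|Xs\|\,\|X^{-1}z\|$, and equality holds at the point $d(x)/\|Xs\|^2$ of $L$. This point therefore minimizes $\|X^{-1}z\|$ over $L$, and Lemma 2.1 gives the first bound in (4).

Since $\|Xs\|^2=c^Td(x)$, it follows that $\|x^k-x^{k+1}\|\le M(c^Tx^k-c^Tx^{k+1})$. The objective is bounded below, so summing over $k$ proves the remaining claims. □

Optimality of $x^*$ has not been shown yet, and it will not be assumed.

## 3. Technical results

In this section we study Algorithm 1 with arbitrary stepsizes $\lambda_k\in[\frac12,1)$. Let $N=\{i:x_i^*=0\}$, let $B$ be its complement, and define $\chi\in\mathbb R^n$ by $\chi_N=e$, $\chi_B=0$. At each iterate put

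$$\mu=\max(Xs),\qquad v=\frac{Xs}{\mu},\qquad h=X^{-1}(x-x^*),\qquad \theta=\frac{\mu\|v\|^2}{g},\qquad \delta=\operatorname{dist}(\chi,\mathbb Rv).$$

Thus $\max(v)=1$, and $\delta$ measures the centrality of the variables that tend to zero. One iteration reads

$$x_i^+=(1-\lambda v_i)\,x_i,\qquad g^+=(1-\lambda\theta)\,g.\tag{5}$$

We have $h_N=e$ and $x_B\to x_B^*>0$. Hence (4) and (2) give

$$h-\chi=\mathcal O(g),\qquad h^TXs'=g\quad\text{for every } s'\in\mathcal S.\tag{6}$$

In particular $\mu\,h^Tv=g$.

**Lemma 3.1.** *The set $N$ is nonempty, and the following statements hold:*

(a) *$0<\theta<2$, $v=\mathcal O(1)$ and $\mu\asymp g$;*

(b) *$s_B=\mathcal O(g^2)$, $v_B=\mathcal O(g)$, and both $x_N^Ts_N$ and $x^Ts$ equal $g+\mathcal O(g^2)$;*

(c) *$v-\chi=\mathcal O(\delta)$ and $\theta-1=\mathcal O(\delta+g)$.*

**Proof.** (a) Since $g^+>0$ and $\lambda\ge\frac12$, (5) gives $\theta<2$. As $\|v\|\ge1$, we obtain

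$$\mu\le\mu\|v\|^2<2g\le2\mu\|h\|\,\|v\|.$$

Because $h$ is bounded, this shows that $v$ is bounded and $\mu\asymp g$.

(b) By (4) and (a), $X^2s=\mathcal O(g^2)$. Since $x_B\to x_B^*>0$, we get $s_B=\mathcal O(g^2)$ and $v_B=\mathcal O(g)$. As $\max(v)=1$, it follows that $N\neq\emptyset$. By (6), $x_N^Ts_N=g+\mu(\chi-h)^Tv=g+\mathcal O(g^2)$. Finally $x_B^Ts_B=\mathcal O(g^2)$.

(c) Let $\tau v$ be the projection of $\chi$ onto $\mathbb Rv$. By (b), $\chi^Tv>0$ for large $k$, so $\tau>0$. Comparing the largest components of $\tau v$ and $\chi$ gives $|\tau-1|\le\delta$. Therefore $\|v-\chi\|\le\delta+\delta\|v\|$. The last claim follows from $\theta-1=(\mu/g)\,v^T(v-h)$ and (6). □

The next lemma contains the whole local analysis of a step.

**Lemma 3.2.** *We have*

$$g^+/g=1-\lambda+\mathcal O(\delta+g),\tag{7}$$

$$(1-\lambda)\,\delta^+=\mathcal O\big((2\lambda-1)\delta+\delta^2+g\big).\tag{8}$$

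**Proof.** Relation (7) follows from (5) and Lemma 3.1(c).

For any $s'\in\mathcal S$, relation (6) at the new iterate gives

$$\operatorname{dist}(h^+,\mathbb RX^+s')^2=\|h^+\|^2-\frac{(g^+)^2}{\|X^+s'\|^2}.$$

By (3), the right side is smallest at $s'=s^+$. In particular,

$$\operatorname{dist}(h^+,\mathbb Rv^+)\le\operatorname{dist}(h^+,\mathbb RX^+s).$$

Replacing $h^+$ by $\chi$ changes each side by at most $\|h^+-\chi\|=\mathcal O(g)$. By (5), $X^+s=\mu w$, where $w_i=v_i-\lambda v_i^2$. Using the point $w/(1-\lambda)$ of the line $\mathbb RX^+s$, we conclude that

$$(1-\lambda)\,\delta^+\le\|(1-\lambda)\chi-w\|+\mathcal O(g).$$

For $i\in B$ we have $w_i=\mathcal O(g)$. For $i\in N$ we have $1-v_i=\mathcal O(\delta)$ and

$$1-\lambda-w_i=\lambda(1-v_i)^2-(2\lambda-1)(1-v_i).$$

This proves (8). □

At $\lambda=\frac12$ the linear term of (8) disappears, so half steps reduce a small $\delta$ quadratically, up to $\mathcal O(g)$. We now show that half steps also make $\delta$ small in the first place.

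**Lemma 3.3.** *If $\lambda_k=\frac12$ for all large $k$, then $\liminf_{k\to\infty}\delta_k=0$.*

**Proof.** By (4), the potential $\phi=\sum_{i\in N}\log(x_i/g)$ is bounded above. For a half step, (5) and the inequality $\log\alpha\ge1-1/\alpha$ give

$$\phi^+-\phi=\sum_{i\in N}\log\frac{2-v_i}{2-\theta}\ \ge\ H(\theta,v):=\sum_{i\in N}\frac{\theta-v_i}{2-v_i}.$$

Hence $\liminf H(\theta_k,v^k)\le0$. By Lemma 3.1, the sequence $(\theta_k,v^k)$ has an accumulation point $(\bar\theta,\bar v)$ with

$$H(\bar\theta,\bar v)\le0,\qquad \bar v_B=0,\qquad \max(\bar v_N)=1.$$

Passing to the limit in $\theta\,h^Tv=\|v\|^2$ yields

$$\sum_{i\in N}\bar v_i(\bar\theta-\bar v_i)=0,\tag{9}$$

which also excludes $\bar\theta=0$.

Suppose that $\bar\theta<1$. Dividing (9) by $\bar\theta(2-\bar\theta)$ and subtracting the result from $H$, we find

$$H(\bar\theta,\bar v)=\sum_{i\in N}\frac{(\bar\theta-\bar v_i)^2\,(2-\bar\theta-\bar v_i)}{\bar\theta\,(2-\bar\theta)(2-\bar v_i)}.$$

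Every term is nonnegative, and a term with $\bar v_i=1$ is positive. This contradicts $H(\bar\theta,\bar v)\le0$.

Thus $\bar\theta\ge1$. Now every term in the definition of $H(\bar\theta,\bar v)$ is nonnegative, and hence zero. So the components of $\bar v_N$ are all equal, which means that $\bar v=\chi$. Since $\delta\le\|v-\chi\|$, the lemma follows. □

The last result of this section converts centrality into optimality and a dual error bound. The *analytic center* $(y^a,s^a)$ of the dual optimal face is the point of that face which maximizes $\sum\log s_i$, the sum being over the indices $i$ for which $x_i$ vanishes on the primal optimal face.

**Lemma 3.4.** *If $\delta_k\to0$, then $x^*$ lies in the relative interior of the primal optimal face, and*

$$(y^k,s^k)-(y^a,s^a)=\mathcal O(\delta_k+g_k).$$

**Proof.** For $i\in N$ we have $s_i=\mu v_i/x_i$, where $v_i\to1$, $\mu\asymp g$ and $x_i\le Mg$. So $s_i$ eventually stays above a positive constant. The bounded sequence $\{s^k\}$ therefore has an accumulation point $\bar s\in\mathcal S$ with $\bar s_N>0$ and $\bar s_B=0$. This slack is dual feasible and strictly complementary to $x^*$. Consequently the primal and dual optimal faces are cut out of the feasible sets by $x_N=0$ and $s_B=0$, respectively. Since $x_B^*>0$, the first claim follows.

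On the dual optimal face, (6) at $k=0$ reads $(x^0_N)^Ts_N=g_0$. That face is thus compact, and its analytic center exists, is unique and has $s^a_N>0$. The Lagrange condition for maximizing $\sum_{i\in N}\log s_i$ subject to $s=c-A^Ty$ and $s_B=0$ provides a vector $z$ with $Az=0$ and $z_i=1/s_i^a$ for $i\in N$.

Put $w=z-(x-x^*)/\mu$. This vector is bounded and satisfies $Aw=0$, so $w^T(s-s^a)=0$ by (2). For $i\in N$,

$$w_i=\frac1{s_i^a}-\frac{v_i}{s_i}=\frac{s_i-s_i^a}{s_is_i^a}+\mathcal O(\delta).$$

Write $\Delta=\|s_N-s_N^a\|$. Since $s_B=\mathcal O(g^2)$ and $s_B^a=0$, the orthogonality relation becomes

$$\sum_{i\in N}\frac{(s_i-s_i^a)^2}{s_is_i^a}=\mathcal O(\delta\Delta+g^2).$$

The denominators are positive and bounded, so $\Delta^2=\mathcal O(\delta\Delta+g^2)$, and hence $\Delta=\mathcal O(\delta+g)$. Therefore $s-s^a=\mathcal O(\delta+g)$. The same bound holds for $y-y^a=(AA^T)^{-1}A(s^a-s)$. □

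## 4. Superlinear convergence of Algorithm SLA

We now state the stepsize rule of [11] and prove the main theorem. Fix constants

$$p,q\in(0,1),\qquad p<\frac q{q+2}.\tag{10}$$

Every $p\in(0,\frac13)$ is admissible with a suitable $q$. Setting $t=(q-p)/(1+p)$, we see from (10) that

$$0<t<q<2t.\tag{11}$$

**Algorithm SLA.** Run Algorithm 1, choosing $\lambda_k$ as follows.

*Step 1.* Compute

$$N_k=\{i:x_i^k\le|(x^k)^Ts^k|^{1/2}\},\qquad \sigma_k=(x^k_{N_k})^Ts^k_{N_k},\qquad \epsilon_k=\Big(|N_k|-\frac{\sigma_k^2}{\|X^ks^k\|^2}\Big)^{1/2}.$$

*Step 2.* If $\sigma_k>0$ and $\epsilon_k<\sigma_k^q$, take $\lambda_k=\max(\frac12,1-\sigma_k^p)$ (*predictor step*). Otherwise take $\lambda_k=\frac12$ (*corrector step*).

These are the formulas of [11], written with $X^{-1}d(x)=Xs(x)$. The condition $\sigma_k>0$, implicit there, only ensures that the powers are defined. Since $\lambda_k\in[\frac12,1)$, all of Section 3 applies. Let $\mathcal K$ be the set of predictor iterations.

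**Lemma 4.1.** *We have $\sigma_k/g_k\to1$. For all large $k$, $N_k=N$ and $\epsilon_k=\delta_k$.*

**Proof.** By Lemma 3.1(b), the threshold defining $N_k$ is $\asymp g^{1/2}$. Since $x_N=\mathcal O(g)$ and $x_B\to x_B^*>0$, eventually $N_k=N$. Then $\sigma=x_N^Ts_N=g+\mathcal O(g^2)$, and $\epsilon^2=\|\chi\|^2-(\chi^Tv)^2/\|v\|^2=\delta^2$. □

**Lemma 4.2.** *Algorithm SLA takes infinitely many predictor steps.*

**Proof.** Suppose not. Then $\lambda_k=\frac12$ and $\delta_k\ge\sigma_k^q$ for all large $k$. Hence $g=\mathcal O(\delta^{1/q})$, and so $g=\mathcal O(\delta)$, because $\delta$ is bounded. Lemma 3.2 gives

$$g^+/g=\tfrac12+\mathcal O(\delta),\qquad \delta^+=\mathcal O(\delta^2+\delta^{1/q}).$$

As $1/q>1$, there is an $\eta>0$ such that, for large $k$, the inequality $\delta\le\eta$ implies $g^+\ge g/3$ and $\delta^+\le\delta/4$. By Lemma 3.3, $\delta_k\le\eta$ occurs for arbitrarily large $k$, and it then persists. Thus $\delta_k/g_k\to0$, contradicting $g=\mathcal O(\delta)$. □

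**Lemma 4.3.** *For large $k\in\mathcal K$ the following statements hold:*

(a) *$g_{k+1}\asymp g_k^{1+p}$ and $\delta_{k+1}=\mathcal O(g_{k+1}^t)$;*

(b) *at least one of $k+1$ and $k+2$ belongs to $\mathcal K$.*

**Proof.** By Lemma 4.1, $\delta_k=\mathcal O(g_k^q)$ and $1-\lambda_k=\sigma_k^p\asymp g_k^p$. Since $p<q<1$, (7) gives $g_{k+1}/g_k\asymp g_k^p$. Then (8) gives $\delta_{k+1}=\mathcal O(g_k^{q-p})=\mathcal O(g_{k+1}^t)$, which proves (a).

If $k+1\notin\mathcal K$, then $\lambda_{k+1}=\frac12$. Lemma 3.2 and (a) now yield

$$g_{k+2}\asymp g_{k+1},\qquad \delta_{k+2}=\mathcal O(g_{k+2}^{2t}+g_{k+2}).$$

Both exponents exceed $q$, by (10) and (11). Hence $\delta_{k+2}<\sigma_{k+2}^q$ for large $k$, that is, $k+2\in\mathcal K$. □

A sequence converges *two-step superlinearly with $R$-order at least $1+p$* if its errors are bounded by positive numbers $a_k\to0$ satisfying $a_{k+2}=\mathcal O(a_k^{1+p})$. We can now prove the theorem of Tsuchiya and Monteiro.

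**Theorem 4.4.** *Let Assumptions 1–4 and condition (10) hold, and let $\nu$ be the optimal value of (1). The sequences generated by Algorithm SLA satisfy:*

(a) *$c^Tx^k\to\nu$ two-step superlinearly with $Q$-order at least $1+p$, that is,*

$$\limsup_{k\to\infty}\frac{c^Tx^{k+2}-\nu}{(c^Tx^k-\nu)^{1+p}}<\infty;$$

(b) *$x^k$ tends to a relative interior point $x^*$ of the primal optimal face, two-step superlinearly with $R$-order at least $1+p$;*

(c) *$(y^k,s^k)$ tends to the analytic center $(y^a,s^a)$ of the dual optimal face, two-step superlinearly with $R$-order at least $1+p$.*

**Proof.** By Lemmas 4.2 and 4.3(b), from some point on at least one of any two consecutive iterations lies in $\mathcal K$. Since $g_k$ decreases, Lemma 4.3(a) gives

$$g_{k+2}=\mathcal O(g_k^{1+p}).\tag{12}$$

Moreover, $\delta_k=\mathcal O(g_k^t)$. For $k\in\mathcal K$ this follows from the predictor test and $t<q$. For the other large $k$ it follows from Lemma 4.3(a) applied to $k-1\in\mathcal K$.

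Lemma 3.4 therefore applies. It shows that $x^*$ is a relative interior point of the optimal face, so that $g_k=c^Tx^k-\nu$ and (12) is statement (a). Together with (4), it also gives

$$x^k-x^*=\mathcal O(g_k),\qquad (y^k,s^k)-(y^a,s^a)=\mathcal O(g_k^t).$$

Relation (12) remains true when $g_k$ is replaced by a constant multiple of a positive power of $g_k$. This proves (b) and (c). □

## 5. Concluding remarks

Estimate (8) accounts for both constants in the algorithm. The corrector stepsize $\frac12$ is the root of the coefficient $2\lambda-1$. The bound $p<q/(q+2)$ says that squaring the centrality error $\mathcal O(g^t)$ left by a predictor step is enough to pass the test again.

If one assumes only $0<p<q<1$, Lemmas 4.1, 4.2 and 4.3(a) are unaffected. After a predictor step and $j$ corrector steps, (8) gives $\delta=\mathcal O(g^{\min(2^jt,\,1)})$. So if $2^jt>q$, eventually no more than $j$ corrector steps occur in a row, and $g_{k+j+1}=\mathcal O(g_k^{1+p})$.

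The paper [11] also contains a separate result on homogeneous problems with stepsizes above $\frac23$. It is not needed for Theorem 4.4, and we have not treated it.
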